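# Sample-Optimal Learning of Attention boosted Individualized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention boosted Individualized Regression (AIR) predicts a response from a $p\times d$ matrix by adding a linear attention head to a linear model. Its existing convergence theorem assumes a restricted isometry property and a good initialization. We show that this isometry property fails for every data set when $d\ge2$, and we prove guarantees that need neither assumption. For Gaussian patches with unknown covariance, a polynomial-time algorithm started at zero converges geometrically to the minimax prediction error $\sigma\sqrt{(pd+d^2)/n}$ once $n\gtrsim pd+d^2$. This holds for all coefficient matrices, and both the error and the sample size are optimal up to constants. When the coefficients are not both of rank one and the signal is strong enough, the algorithm also provides a start from which the original alternating minimization converges geometrically, at the cost of a polylogarithmic factor in the sample size.

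## 1 Introduction

Individualized regression lets coefficients depend on the sample, which is useful for heterogeneous data such as medical images. Yang, Cao and Feng [20] generate these coefficients from the relations among the patches of an image and identify the resulting model, AIR, with a self-attention layer. Their main result, Theorem 5.2 of [20], states that alternating minimization converges geometrically up to noise terms. It assumes a rank-two restricted isometry property (RIP) and an accurate start, and it gives neither a sample size nor a rate for the noise terms.

Alternating minimization has been studied extensively for low-rank recovery. The analysis under RIP goes back to [9], and [13, 2] treated random starts for Gaussian measurements. Most recently, [15] obtained a benign landscape from a lower isometry on low-rank errors and an upper isometry on a tangent space. None of these results covers AIR. Its features are cubic and heavy-tailed, and they are not isotropic on low-rank matrices even in expectation.

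Learning guarantees for attention form a second line of work. The closest is [21], which learns linear attention in polynomial time by regressing on all cubic features. That result is agnostic and allows many heads, but for AIR the method fits on the order of $pd^3$ coefficients, whereas the model has on the order of $pd+d^2$. The exact symmetries of linear attention were described in [7]. Minimax bounds for attention with unknown activations were obtained in [22] through global empirical risk minimization. Learning from chosen queries was considered in [1], and a different individualized model, with latent active rows, in [17].

This paper closes the gap between $pd^3$ and $pd+d^2$ for well-specified AIR with Gaussian patches. The main new ingredients are a stable factorization of the symmetrized product of two matrices and a bound on the differences of such products. Both remain valid where the factors are not identifiable.

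We combine these with known ideas: projected gradient iterations with approximate projections [8, 6], truncation of residuals [3], and Hermite score functions [11]. Our analysis of alternating minimization adapts the two one-sided isometries of [15] to the geometry of AIR. The lower isometry is obtained in the spirit of [16].

## 2 Attention boosted individualized regression

Let $p,d\ge2$. We observe independent samples
$$y_i=f^*(X_i)+\sigma\xi_i,\qquad f^*=f_{C,W,D},\qquad f_{C,W,D}(X)=\langle X,\ C+XW^\top X^\top D\rangle, \tag{1}$$
where $C,D\in\mathbb R^{p\times d}$ and $W\in\mathbb R^{d\times d}$. This is model (14) of [20], whose theory treats the case $C=0$. The heterogeneous part equals
$$\langle XWX^\top X,D\rangle=\big\langle (X^\top X)\otimes X^\top,\ \mathrm{vec}(W)\mathrm{vec}(D)^\top\big\rangle .$$

Condition 5.1 of [20] requires the map $M\mapsto n^{-1/2}(\langle (X_i^\top X_i)\otimes X_i^\top,M\rangle)_{i\le n}$ to preserve the squared norm of every matrix of rank at most two within a factor $1\pm\delta_2$, where $\delta_2<1$.

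**Proposition 2.1.** *This condition fails for every $n$ and all $X_1,\dots,X_n$.*

*Proof.* For $W=ux^\top$ and $D=vx'^\top$, the heterogeneous part is $(v^\top Xu)(x^\top X^\top Xx')$, which is symmetric in $x$ and $x'$. Take $u,v\ne0$ and $x,x'$ linearly independent. Then $\mathrm{vec}(ux^\top)\mathrm{vec}(vx'^\top)^\top-\mathrm{vec}(ux'^\top)\mathrm{vec}(vx^\top)^\top$ has rank two and lies in the kernel. □

The exchange symmetry used here appears in [7]. It shows that the hypotheses of Theorems 5.2 and 5.3 of [20] are never met when $d\ge2$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The norm $\|\cdot\|_{L^2}$ refers to a fresh sample. The symbols $\mathbb E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ refer to the empirical distribution. Put
$$N=pd+d^2,\qquad \delta=\sqrt{N/n}.$$
The letters $K,c$ denote positive absolute constants, and $K_\alpha$ depends only on $\alpha$. Their values may change from line to line.

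## 3 Individualized regression and symmetrized products

Let $\mathbb T$ be the space of arrays $T_{abjb'}$, with $a,b,b'\le d$ and $j\le p$, that are symmetric in $b,b'$. For $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{p\times d}$, define the *product*
$$(A\circ B)_{abjb'}=\tfrac12(A_{ab}B_{jb'}+A_{ab'}B_{jb}).$$
It is the orthogonal projection onto $\mathbb T$ of the outer product, which we denote from now on by $A\otimes B$. Direct expansion gives
$$2\langle A\circ B,A'\circ B'\rangle=\langle A,A'\rangle\langle B,B'\rangle+\langle AB'^\top,A'B^\top\rangle. \tag{2}$$
In particular, $\|A\circ B\|\le\|A\|\|B\|\le\sqrt2\|A\circ B\|$.

We regard $T\in\mathbb T$ both as a four-linear form $T(u,x,v,x')$ and as a $d^2\times pd$ matrix with rows $(a,b)$ and columns $(j,b')$. The matrix view defines $\|T\|_{\rm op}$. Let $\|T\|_*$ be the infimum of $\sum_l\|A_l\|\|B_l\|$ over all representations $T=\sum_lA_l\circ B_l$. Then $\|T\|_{\rm op}\le\|T\|\le\|T\|_*$ and $|\langle T',T\rangle|\le\|T'\|_{\rm op}\|T\|_*$.

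With $I$ the identity matrix, define two $\mathbb T$-valued features:
$$H(X)_{abjb'}=p^{-1/2}\big\{X_{ja}(X^\top X-pI)_{bb'}-I_{ab}X_{jb'}-I_{ab'}X_{jb}\big\},$$
$$G(X)_{abjb'}=\frac{\sqrt p}{2(p-1)}\,X_{ja}\sum_{k\ne j}(X_{kb}X_{kb'}-I_{bb'}).$$

**Proposition 3.1.** *Let $\ell(A,B)=pBA^\top+\mathrm{tr}(A)B+BA$. Then*
$$\langle XAX^\top X,B\rangle=\sqrt p\,\langle H(X),A\circ B\rangle+\langle X,\ell(A,B)\rangle. \tag{3}$$
*If $X$ has independent standard Gaussian entries, then $H$ and $G$ are uncorrelated with $X$, and for $T\in\mathbb T$,*
$$\|T\|^2\le\mathbb E\langle H,T\rangle^2\le4\|T\|^2,\qquad \mathbb E[\langle H,T\rangle G]=T. \tag{4}$$

By (3), the AIR functions are exactly the functions $\langle X,L\rangle+\langle H(X),P\rangle$, with $L$ an arbitrary matrix and $P$ a product.

**Remark 3.2.** The matrix $A\circ B$ sends $B$ to $\frac12A(\|B\|^2I+B^\top B)$, which is generally not parallel to $A$. Its leading singular pair therefore need not recover the factors, even without noise.

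## 4 Computation

Appendix A constructs a map $\mathrm{Fac}_m$ from $\mathbb T$ to products such that, for every product $P$,
$$\|\mathrm{Fac}_m(T)-P\|\le K\|T-P\|_{\rm op}+K3^{-m}\|P\|. \tag{5}$$
Let $\psi_\tau(r)=\max\{-\tau,\min\{r,\tau\}\}$, and let $\Lambda$ be a sufficiently large absolute constant.

**Algorithm 1 (clipped factorization).** Set $\widehat\Sigma=(np)^{-1}\sum_iX_i^\top X_i$ and $\widetilde X_i=X_i\widehat\Sigma^{-1/2}$. Start from $L_0=0$ and $P_0=0$. For $t=1,2,\dots$:

1. Compute the residuals $r_i=y_i-\langle\widetilde X_i,L_{t-1}\rangle-\langle H(\widetilde X_i),P_{t-1}\rangle$.
2. Let $\tau$ be the least number $2^k$, $k\in\mathbb Z$, that is at least $\Lambda\,\mathbb E_n|r|$. If all residuals vanish, let $\tau=0$.
3. Update
$$L_t=L_{t-1}+\mathbb E_n[\psi_\tau(r)\widetilde X],\qquad P_t=\mathrm{Fac}_t\big(P_{t-1}+\mathbb E_n[\psi_\tau(r)G(\widetilde X)]\big).$$

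If $P_t=A\circ B$, the fitted function $f_t$ has AIR coefficients
$$C_t=\{L_t-p^{-1/2}\ell(A,B)\}\widehat\Sigma^{-1/2},\quad W_t=\widehat\Sigma^{-1/2}A\widehat\Sigma^{-1/2},\quad D_t=p^{-1/2}B\widehat\Sigma^{-1/2}.$$
Every round uses the same samples. Round $t$ takes $\mathrm{poly}(n,p,d,t)$ arithmetic operations, singular value decompositions and scalar root computations, which we treat as exact.

**Algorithm 2 (alternating minimization).** Given $\widehat W^{(t-1)}$, obtain $(\widehat C^{(t)},\widehat D^{(t)})$ by least squares, and call the fitted function $\widehat f^{(t)}$. Then update $W$ by least squares with $D=\widehat D^{(t)}$, and normalize it to obtain $\widehat W^{(t)}$.

We consider two versions of the second step. Keeping $C=\widehat C^{(t)}$ fixed gives the iteration of [20] with zero ridge penalties, and we then put $\omega=p+d/p$. If $C$ is refitted together with $W$, we put $\omega=1$.

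## 5 Theoretical analysis

**Condition 5.1.** The rows of the $X_i$ are independent $\mathcal N(0,\Sigma)$ vectors, for an unknown $\Sigma\succ0$. The $\xi_i$ are independent $\mathcal N(0,1)$ variables, independent of the inputs, and $\sigma\ge0$ is unknown.

Whitening the inputs turns $W$ and $D$ into $W_\Sigma=\Sigma^{1/2}W\Sigma^{1/2}$ and $D_\Sigma=D\Sigma^{1/2}$. Let $\mathrm{dist}(\widehat W,W)$ be the sine of the angle between $\widehat W_\Sigma$ and $W_\Sigma$, with value $1$ if $\widehat W=0$. Define $\mathrm{dist}(\widehat D,D)$ in the same way. For $\Sigma=I$ this is the distance used in [20]. For nonzero $W$ and $D$, set
$$s=\sqrt p\,\|W_\Sigma\|\|D_\Sigma\|,\qquad \gamma=1-\min\Big\{\frac{\|W_\Sigma\|_{\rm op}}{\|W_\Sigma\|},\frac{\|D_\Sigma\|_{\rm op}}{\|D_\Sigma\|}\Big\}.$$
Thus $\gamma>0$ unless both matrices have rank one, and $\gamma\ge1/4$ if either whitened matrix has stable rank at least two.

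**Theorem 5.2.** *Suppose (1) and Condition 5.1 hold, with arbitrary $C,W,D$. Let $\alpha\in(0,1)$ and $n\ge K_\alpha(pd+d^2)$. With probability at least $1-\alpha$, Algorithm 1 satisfies, for all $t\ge0$,*
$$\|f_t-f^*\|_{L^2}\le K2^{-t}\|f^*\|_{L^2}+K_\alpha\sigma\sqrt{\frac{pd+d^2}{n}}. \tag{6}$$
*If $s,\gamma>0$, then also*
$$\max\{\mathrm{dist}(W_t,W),\mathrm{dist}(D_t,D)\}\le\sqrt{2/\gamma}\ \|f_t-f^*\|_{L^2}/s. \tag{7}$$

Neither the sample size nor the statistical error in (6) depends on $\gamma$, on the conditioning of $\Sigma$, or on the size of the coefficients. When $\sigma=0$, the iterates converge to $f^*$. Some condition such as $\gamma>0$ is necessary for (7), by the symmetry in Proposition 2.1.

**Theorem 5.3.** *Suppose (1) and Condition 5.1 hold, with $s,\gamma>0$, $n\ge K_\alpha N\log^4N$ and $K_\alpha\sigma\delta\le\gamma s$. With probability at least $1-\alpha$, the following holds for every start with $\mu_0=\mathrm{dist}(\widehat W^{(0)},W)\le c\gamma$. For all $t\ge1$, Algorithm 2 satisfies*
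$$\|\widehat f^{(t)}-f^*\|_{L^2}\le K(1-c\gamma/\omega)^t\mu_0s+K_\alpha\sigma\delta,$$
$$\max\{\mathrm{dist}(\widehat W^{(t)},W),\mathrm{dist}(\widehat D^{(t)},D)\}\le\frac{1}{\sqrt\gamma}\Big\{K(1-c\gamma/\omega)^t\mu_0+\frac{K_\alpha\sigma\delta}{s}\Big\}.$$
*If $K_\alpha\sigma\delta\le\gamma^{3/2}s$, then $O(\log(2+\|f^*\|_{L^2}/(\gamma s)))$ rounds of Algorithm 1 on the same data supply such a start.*

Theorem 5.3 gives the conclusion sought in [20] under assumptions that can be met. It also includes the homogeneous part and makes the statistical error explicit. The next result shows that the rates are sharp.

**Theorem 5.4.** *Let $\Sigma=I$, $\sigma>0$ and $s_0\ge\sigma\delta$. Consider the parameters with $\gamma\ge1/4$ and $s_0\le s\le2s_0$. Over this class,*
$$\inf_{\widehat f}\sup\mathbb P\big(\|\widehat f-f^*\|_{L^2}\ge c\sigma\delta\big)\ge\tfrac12,$$
$$\inf_{\widehat W,\widehat D}\sup\mathbb P\big(\max\{\mathrm{dist}(\widehat W,W),\mathrm{dist}(\widehat D,D)\}\ge c\sigma\delta/s_0\big)\ge\tfrac12 .$$

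The prediction error in both theorems is therefore minimax optimal, and so is the estimation error when $\gamma$ is bounded below. The sample size in Theorem 5.2 is optimal even without noise. Indeed, fixing one nonzero factor leaves a linear submodel of dimension $\max\{pd,d^2\}\ge N/2$, which fewer observations cannot determine.

## 6 Discussion

With Gaussian patches, AIR can be learned efficiently from a number of samples proportional to its number of parameters. Our results are theoretical, and the constants have not been optimized. The analysis uses independent patches and a well-specified model, and it does not treat ridge penalties or softmax attention. We do not claim that the logarithmic factor in Theorem 5.3 or the dependence on small $\gamma$ is optimal.

# Appendix

## A Computation

**Pivot families.** Fix $T\in\mathbb T$ and a unit vector $e\in\mathbb R^d$, called a pivot. Let $(\lambda,u,v)$ be a leading singular triple of the $d\times p$ matrix $T(\cdot,e,\cdot,e)$. If $\lambda>0$, put
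$$w=\frac{T(u,e,v,\cdot)}\lambda,\quad U=\frac2\lambda(I-uu^\top)T(\cdot,e,v,\cdot),\quad V=\frac2\lambda(I-vv^\top)T(u,e,\cdot,\cdot).$$
We call $(\lambda,u,v,w,U,V)$ the pivot data. For $z\in\mathbb R^d$, define
$$Q_z(T,e)=\lambda\{U+u(w+z)^\top\}\circ\{V+v(w-z)^\top\}.$$
Since $u^\top U=0$ and $v^\top V=0$, the four terms in
$$Q_z/\lambda=U\circ V+U\circ v(w-z)^\top+u(w+z)^\top\circ V+u(w+z)^\top\circ v(w-z)^\top \tag{8}$$
lie in four mutually orthogonal subspaces that do not depend on $z$. The last term has entries $u_av_j(ww^\top-zz^\top)_{bb'}$.

It follows that $\|T-Q_z\|^2=\lambda^2\|z\|^4+z^\top\Omega z-2g^\top z+\text{const}$, for a computable symmetric matrix $\Omega$ and vector $g$. This is a standard regularized subproblem [5]. Since $\|z\|^4\ge2\mu\|z\|^2-\mu^2$, a point $z$ is a global minimizer whenever
$$(\Omega+2\lambda^2\mu I)z=g,\qquad \Omega+2\lambda^2\mu I\succeq0,\qquad \mu=\|z\|^2 .$$
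For $\mu>\mu_-=-\lambda_{\min}(\Omega)/(2\lambda^2)$, let $z(\mu)$ solve the first equation. The function $\|z(\mu)\|^2-\mu$ decreases continuously to $-\infty$. If it has a root, that root gives a minimizer. Otherwise, take $\mu=\mu_-$ and add to $\lim_{\mu\downarrow\mu_-}z(\mu)$ a null vector of $\Omega+2\lambda^2\mu_-I$ of suitable length.

**The pivot list.** Take a singular value decomposition $T=\sum_ls_lA_l\otimes B_l$. For each $l$, compute orthonormal bases of right singular vectors of $A_l$ and of $B_l$. For each $r$ in the first basis, each $r'$ in the second, and each $t\in\{\frac14,\frac12,\frac34\}$, list the normalization of $r+tr'$. The list has at most $3d^4$ members.

**The map $\mathrm{Fac}_m$.** Return the candidate nearest to $T$ in Frobenius norm among the following:

- the zero product;
- the result of $m$ alternating single-factor least-squares updates for $\|T-A\circ B\|^2$, started from $A=A_1$;
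- all $Q_z(T,e)$, where $z\in\mathbb R^d$ and $e$ is a listed pivot with $\lambda>0$.

## B Proofs

Besides symmetrization and Gaussian concentration [12], we use the following published results.

- **Hypercontractivity [10].** A polynomial $g$ of degree at most three in Gaussian variables satisfies $\|g\|_{L^k}\le(k-1)^{3/2}\|g\|_{L^2}$ for $k\ge2$. By Hölder's inequality, also $\|g\|_{L^1}\ge c\|g\|_{L^2}$.
- **Contraction [12, 14].** For $1$-Lipschitz maps $\phi_i:\mathbb R^k\to\mathbb R$ and independent signs $\zeta$, we have $\mathbb E\sup_x\sum_i\zeta_i\phi_i(x_i)\le\sqrt2\,\mathbb E\sup_x\sum_{i,j}\zeta_{ij}x_{ij}$, where $x$ ranges over any given set. If $k=1$ and $\phi_i(0)=0$, the same holds with absolute values and constant $2$.
- **Perturbation [19].** If a rank-one matrix with singular value $\lambda$ is perturbed by $\eta\le\lambda/4$ in spectral norm, its leading singular value moves by at most $\eta$. Its leading singular vectors move by at most $K\eta/\lambda$, up to a joint sign.
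- **Heavy-tailed rows [18, Theorem 5.45].** If an $n\times m$ matrix, $n\ge m\ge2$, has independent isotropic rows $\varphi_i$, then its singular values satisfy $\mathbb E\max_j|s_j-\sqrt n|\le K(\log m\cdot\mathbb E\max_i\|\varphi_i\|^2)^{1/2}$.

### B.1 Useful lemmas

**Proof of Proposition 3.1.** Identity (3) follows by expansion. For standard Gaussian $X$, the entry $\sqrt p\,H_{abjb'}$ is the sum over $k$ of the Wick products ${:}X_{ja}X_{kb}X_{kb'}{:}$. These belong to the third Gaussian chaos and are orthogonal to linear functions.

Distinct ordered pairs $(j,k)$ give orthogonal terms, because their degrees in the rows of $X$ differ. The terms with $k\ne j$ contribute $2(p-1)\|T\|^2/p$ to $\mathbb E\langle H,T\rangle^2$. The terms with $k=j$ contribute between $0$ and $6\|T\|^2/p$. This gives the two inequalities in (4). Finally, $G$ is $p/(2(p-1))$ times the part of $H$ with $k\ne j$, which gives the last identity. □

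**Lemma B.1.** *Let $\|A\|=\|B\|=1$ and $\gamma=1-\min\{\|A\|_{\rm op},\|B\|_{\rm op}\}$. For all $A',B'$,*
$$2\|A'\circ B'-A\circ B\|^2\ge\gamma\|A'\otimes B'-A\otimes B\|^2.$$

*Proof.* Write $A'=aA+U$ with $U\perp A$, and let $V=aB'-B$. The difference of outer products is $A\otimes V+U\otimes B'$, with squared norm $x^2=\|V\|^2+\|U\|^2\|B'\|^2$. By (2), the left side equals
$$x^2+\|AV^\top\|^2+\|UB'^\top\|^2+2\langle AB'^\top,UV^\top\rangle .$$
This is at least $x^2-2\|A\|_{\rm op}\|B'\|\|U\|\|V\|\ge(1-\|A\|_{\rm op})x^2$. Exchanging the roles of the two factors gives the other bound. □

**Lemma B.2.** *If $P=A\circ B$ and $P(\cdot,e,\cdot,e)\neq0$, then $P=Q_z(P,e)$ for some $z$. Suppose moreover that $\|A\|=\|B\|=1$ and $\|Ae\|,\|Be\|\ge\beta>0$. Then one can take $\|z\|\le1/\beta$. In addition, if $\eta=\|T-P\|_{\rm op}\le\beta^2/4$, the pivot data of $T$ are bounded by $K_\beta$, have $\lambda\ge\beta^2/2$, and satisfy*
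$$\|Q_{z'}(T,e)-Q_{z'}(P,e)\|_*\le K_\beta(1+\|z'\|)^2\eta\qquad\text{for all }z'.$$

*Proof.* Put $\bar A=A/\|Ae\|$ and $\bar B=B/\|Be\|$. Then $P(\cdot,e,\cdot,e)=\lambda uv^\top$, with $\lambda=\|Ae\|\|Be\|$, $u=\bar Ae$ and $v=\bar Be$. Moreover,
$$2P(\cdot,e,v,\cdot)/\lambda=\bar A+uv^\top\bar B,\qquad 2P(u,e,\cdot,\cdot)/\lambda=\bar B+vu^\top\bar A.$$
Hence $U=(I-uu^\top)\bar A$, $V=(I-vv^\top)\bar B$ and $w=(\bar A^\top u+\bar B^\top v)/2$. The choice $z=(\bar A^\top u-\bar B^\top v)/2$ proves the first two claims.

For $S\in\mathbb T$ and unit vectors $u,v$, each of
$$\|S(\cdot,e,\cdot,e)\|_{\rm op},\qquad\|S(u,e,\cdot,\cdot)\|,\qquad\|S(\cdot,e,v,\cdot)\|=\|S(\cdot,\cdot,v,e)\|$$
is at most $\|S\|_{\rm op}$. Since $\lambda\ge\beta^2$, the perturbation bound shows that the pivot data of $T$ and $P$ differ by at most $K_\beta\eta$, after a joint sign choice that does not affect $Q_{z'}$. The last claim follows from $A'\circ B'-A\circ B=(A'-A)\circ B'+A\circ(B'-B)$, applied to the factors of the two products. □

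The constant in the next lemma does not depend on $\gamma$. This is what allows Theorem 5.2 to cover all coefficients.

**Lemma B.3.** *Any two products satisfy $\|P'-P\|_*\le K\|P'-P\|$.*

*Proof.* The case $P=0$ follows from (2). Otherwise, scale so that $P=A\circ B$ with $\|A\|=\|B\|=1$, and let $\varepsilon=\|P'-P\|$.

If $\varepsilon\ge1/36$, then $\|P'-P\|_*\le\sqrt2(2+\varepsilon)\le K\varepsilon$. If $\gamma\ge1/2$, apply Lemma B.1 and take a singular value decomposition of the difference of outer products, which has rank at most two.

In the remaining case, $\|A\|_{\rm op},\|B\|_{\rm op}>1/2$. Choose leading right singular vectors of $A$ and $B$ with nonnegative inner product, and let $e$ be their normalized sum. Then $\|Ae\|,\|Be\|\ge1/(2\sqrt2)>1/3$. Apply Lemma B.2 with $\beta=1/3$ and $T=P'$. It gives $P=Q_z(P,e)$ and $P'=Q_{z'}(P',e)$ for some $z,z'$.

By the orthogonality in (8), the pivot data of $P'$ satisfy $\lambda'\|w'w'^\top-z'z'^\top\|\le\|P'\|\le2$. Hence $\|z'\|\le K$, and so $\|P'-Q_{z'}(P,e)\|_*\le K\varepsilon$. With $x=z'-z$, (8) gives
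$$Q_{z'}(P,e)-P=\lambda\big\{-U\circ vx^\top+ux^\top\circ V-ux^\top\circ v(z+z')^\top\big\}.$$
This is a sum of three orthogonal products, and its norm is at most $K\varepsilon$. By (2), its $*$-norm is at most $K\varepsilon$ too. □

**Lemma B.4.** *The map $\mathrm{Fac}_m$ satisfies (5) for every $m\ge1$.*

*Proof.* Let $\eta=\|T-P\|_{\rm op}$, let $\widehat Q$ be the output, and let $Q$ be any candidate. Expanding $\|T-\widehat Q\|^2\le\|T-Q\|^2$ and using Lemma B.3 gives
$$\|\widehat Q-P\|^2-\|Q-P\|^2\le K\eta(\|\widehat Q-P\|+\|Q-P\|).$$
Thus $\|\widehat Q-P\|\le\|Q-P\|+K\eta$, and it suffices to find one good candidate. The zero candidate works if $\eta\ge c\|P\|$. We may therefore assume that $P=A\circ B$ with $\|A\|=\|B\|=1$, and that $\eta$ is below a small absolute constant. Put $\rho=\|A\|_{\rm op}\|B\|_{\rm op}$.

*Case 1: $\rho\le1/20$.* By (2), $\|T-\frac12A\otimes B\|_{\rm op}\le\rho/2+\eta$. The best rank-one approximation of $T$ is then within $\rho+2\eta$ of $\frac12A\otimes B$ in spectral norm. Hence the sine of the angle between $A_1$ and $A$ is at most $2\rho+4\eta\le1/5$.

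Consider a current factor $A'$ of unit norm. Write $A=aA'+U$ with $U\perp A'$ and $\theta=\|U\|\le1/5$. By (2), the least-squares update $B'$ solves
$$B'(I+A'^\top A')=aB+BA'^\top A+2Y=aB(I+A'^\top A')+BA'^\top U+2Y,$$
where $\langle Y,\cdot\rangle=\langle T-P,A'\circ\cdot\rangle$, so that $\|Y\|\le\eta$. Since $\|BA'^\top\|_{\rm op}\le\rho+\theta\le1/4$, we get $\|B'-aB\|\le\theta/4+2\eta$.

The sine of the angle between $B'$ and $B$ is therefore at most $\theta/3+3\eta\le1/5$, and $\|A'\circ B'-P\|\le2\theta+2\eta$. The same calculation applies with the factors exchanged. After $m$ updates, the error is at most $K(3^{-m}+\eta)$.

*Case 2: $\rho>1/20$.* Let $(u,x)$ and $(v,x')$ be leading singular pairs of $A$ and $B$. Then
$$P(u,x,v,x')=\tfrac\rho2(1+\langle x,x'\rangle^2)\ge\tfrac1{40}.$$
Since $\|P\|\le1$, the singular values of $T$ satisfy $s_l\le l^{-1/2}+\eta$. For $\eta\le1/320$, the first $k_1=160^2$ terms of its decomposition therefore contribute at least $1/80$ to $T(u,x,v,x')$. Some $l$ consequently satisfies
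$$|u^\top A_lx|\ge\kappa\quad\text{and}\quad|v^\top B_lx'|\ge\kappa,\qquad\kappa=1/(160k_1).$$

Let $k=4/\kappa^2$. Removing the first $k$ singular terms of $A_l$ leaves spectral norm at most $\kappa/2$. Thus some right singular vector $r$ of $A_l$ has $|\langle r,x\rangle|\ge\kappa/(2k)$, and so $\|Ar\|\ge\beta_0:=\kappa/(40k)$. In the same way, $\|Br'\|\ge\beta_0$ for some right singular vector $r'$ of $B_l$.

Put $e_t=r+tr'$. For distinct $t,t'\in\{\frac14,\frac12,\frac34\}$,
$$r=\frac{t'e_t-te_{t'}}{t'-t},\qquad r'=\frac{e_t-e_{t'}}{t-t'}.$$
Hence $\|Ae_t\|<\beta_0/8$ for at most one $t$, and likewise for $B$. Since $1/4\le\|e_t\|\le2$, some listed pivot $e$ has $\|Ae\|,\|Be\|\ge\beta_0/16$. Lemma B.2 now provides a candidate within $K\eta$ of $P$. □

For the remaining lemmas, $X$ is standard Gaussian and $n\ge N$. Let $\mathcal Q_0$ be the convex hull of the functions
$$\langle X,L\rangle,\quad\langle H(X),A\circ B\rangle,\quad\langle G(X),A\circ B\rangle,\qquad\|L\|,\|A\|,\|B\|\le1.$$
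Let $\mathcal Q$ be the convex hull of $\mathcal Q_0\cup\{\pm\xi\}$. Both classes are symmetric, and their members have $L^2$ norm at most $2$. By (4) and Lemma B.3, every difference $h$ of two AIR functions satisfies
$$h\in K\|h\|_{L^2}\,\mathcal Q_0. \tag{9}$$

**Lemma B.5.** *For every $a\in\mathbb R^n$,*
$$\mathbb E\sup_{q\in\mathcal Q_0}\sum_ia_iq(X_i)\le K\sqrt N\big(\|a\|+\|a\|_\infty\sqrt{N+d\log n}\big).$$
*Consequently, $\mathbb E\sup_{q\in\mathcal Q}\mathbb E_n[\zeta q]\le K\delta$ for independent signs $\zeta_i$. If $n\ge N\log N$, also $\mathbb E\sup_{q\in\mathcal Q_0}\langle\xi,q\rangle_n\le K\delta$.*

*Proof.* The linear functions contribute at most $\sqrt{pd}\,\|a\|$. For the others we use Gaussian decoupling, as in [4]. If $X^1,X^2,X^3$ are independent standard Gaussian matrices and $X=(X^1+X^2+X^3)/\sqrt3$, then
$$\mathbb E[X^1_{ja}X^2_{kb}X^3_{kb'}\mid X]=3^{-3/2}\,{:}X_{ja}X_{kb}X_{kb'}{:}.$$
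By Jensen's inequality, we may replace $H$ by the array $p^{-1/2}X^1_{ja}\sum_kX^2_{kb}X^3_{kb'}$, tested against $A\otimes B$, at the cost of a constant.

The same array controls $G$. For a uniformly random set $\mathcal J$ of rows, integrate out the rows of $X^1$ outside $\mathcal J$ and the rows of $X^2$ inside $\mathcal J$. Averaging over $\mathcal J$ leaves one quarter of the sum over $k\ne j$, and Jensen's inequality applies again.

Put $S_i=(X_i^2)^\top X_i^3$. It remains to bound $p^{-1/2}\,\mathbb E\sup_{A,B}\sum_ia_i\langle X_i^1AS_i,B\rangle$. Given the $S_i$, each sum is centered Gaussian. Summing over the rows of $A$ and $B$ bounds its variance by
$$\sum_ia_i^2\|AS_iB^\top\|^2\le\Gamma^2,\qquad \Gamma=\max_{\|x\|=\|x'\|=1}\Big\{\sum_ia_i^2(x^\top S_ix')^2\Big\}^{1/2}.$$
Taking $1/4$-nets for $A$ and $B$, with at most $9^N$ pairs, bounds the conditional expected supremum by $K\sqrt N\,\Gamma$.

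For fixed $x,x'$, the variables $x^\top S_ix'$ have the law of $g_i\chi_i$, with independent $g_i\sim\mathcal N(0,1)$ and $\chi_i^2\sim\chi^2_p$. Gaussian concentration, applied first to $g$ and then to $\chi$, gives for $k\ge2$
$$\Big\|\Big(\sum_ia_i^2g_i^2\chi_i^2\Big)^{1/2}\Big\|_{L^k}\le\sqrt p\,\|a\|+K\|a\|_\infty\sqrt{k(p+\log n+k)}.$$
Take $k=2d$ and $1/4$-nets for $x,x'$, with at most $9^{2d}$ pairs. This yields $\mathbb E\Gamma\le K(\sqrt p\|a\|+\|a\|_\infty\sqrt{N+d\log n})$ and proves the first claim.

For the consequences, take $a=\zeta$ or $a=\xi$, and use $d\le\sqrt n$ and $\mathbb E\|\xi\|_\infty\le K\sqrt{\log n}$. The additional generators $\pm\xi$ of $\mathcal Q$ contribute at most $n^{-1/2}$. □

**Lemma B.6.** *(i) If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then $\mathbb E\sup_{q\in\mathcal Q}|(\mathbb E_n-\mathbb E)\phi(q)|\le K\delta$.*

*(ii) For each fixed $a\in\mathbb R$,*
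$$\mathbb E\sup_{0\le b\le1}\ \sup_{q,q'\in\mathcal Q}\frac{|(\mathbb E_n-\mathbb E)[\psi_1(a\xi+bq')q]|}{\delta+b\delta^{1/4}}\le K.$$

*Proof.* Part (i) follows from symmetrization, contraction and Lemma B.5.

For (ii), restrict first to $b\le\bar b$, and put $J=\delta^{-1/2}$. Replacing $q$ by $\psi_J(q)$ changes the numerator by at most $(\mathbb E_n+\mathbb E)(|q|-J)_+$. By (i), the supremum of this quantity has expectation at most $K\delta+2\sup_q\mathbb E|q|^3/J^2\le K\delta$.

The maps $(x,x')\mapsto\psi_1(a\xi_i+x/J)\psi_J(x')$ are $\sqrt2$-Lipschitz. Apply symmetrization and contraction at $(x,x')=(Jbq',q)$; the absolute value can be dropped because $\mathcal Q=-\mathcal Q$. The expected supremum of the numerator is thus at most $K(1+J\bar b)\delta=K(\delta+\bar b\sqrt\delta)$.

Now split $[0,1]$ at the points $b_k=2^k\delta^{3/4}$, $k\ge0$. On the interval ending at $b_k$, the denominator is at least $2^{k-1}\delta$. That interval contributes at most $K(2^{-k}+\delta^{1/4})$. There are $O(1+\log(1/\delta))$ intervals, so the total is at most $K$. □

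**Lemma B.7.** *Let $M=OR$ be a polar decomposition, with $O$ orthogonal, and suppose $\kappa=\sqrt p\,\|M^\top M-I\|\le1/2$. For each $q\in\mathcal Q_0$,*
$$q(\cdot\,M)\in K\mathcal Q_0,\qquad\|q(\cdot\,M)-q(\cdot\,O)\|_{L^2}\le K\kappa.$$

*Proof.* The class $\mathcal Q_0$ and the Gaussian law are invariant under $X\mapsto XO$, so we may assume $O=I$. Put $\Delta=R^2-I$. Identity (3) and the definition of $G$ give
$$\langle H(XR),A\circ B\rangle=\langle H(X),RAR\circ BR\rangle+p^{-1/2}\big\langle X,\{pB\Delta A^\top+\mathrm{tr}(A\Delta)B+B\Delta A\}R\big\rangle,$$
$$\langle G(XR),A\circ B\rangle=\langle G(X),RAR\circ BR\rangle+\tfrac12\sqrt p\,\langle X,B\Delta A^\top R\rangle.$$
Both linear coefficients have norm at most $K\kappa$. Also $\|R-I\|_{\rm op}\le\kappa$ and $\langle XR,L\rangle=\langle X,LR\rangle$. This proves both claims for the generators, and hence for their convex hull. □

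### B.2 Proof of Theorem 5.2

Write $f^*=\langle\widetilde X,L^*\rangle+\langle H(\widetilde X),P^*\rangle$ with $P^*$ a product, and let $\varepsilon_t=\|L_t-L^*\|+\|P_t-P^*\|$. We first bound the error of a single round.

**Theorem B.8.** *Under the assumptions of Theorem 5.2, with probability at least $1-\alpha$, for all $t\ge0$,*
$$c\varepsilon_t\le\|f_t-f^*\|_{L^2}\le K\varepsilon_t,\qquad\varepsilon_{t+1}\le\tfrac14\varepsilon_t+K_\alpha\sigma\delta+K3^{-t}\|P^*\|.$$

*Proof.* In this proof, $X$ denotes the exactly whitened input, so that $\widetilde X=XM$ with $M=\Sigma^{1/2}\widehat\Sigma^{-1/2}$. The matrix $(MM^\top)^{-1}$ is the sample second-moment matrix of $np$ standard Gaussian vectors. Its expected squared distance from $I$ is $d(d+1)/(np)$. By Markov's inequality and the assumption on $n$, with probability at least $1-\alpha/3$,
$$\sqrt p\,\|M^\top M-I\|\le K_\alpha\delta.$$
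This is as small as we wish, so Lemma B.7 applies. All empirical bounds below are uniform over deterministic function classes. They therefore remain valid although $M$ and the iterates depend on the data. Population expectations hold these quantities fixed.

*The residual.* Put $\varepsilon=\varepsilon_t$ and $g_0(X)=\langle X,L^*-L_t\rangle+\langle H(X),P^*-P_t\rangle$. The residual is $r=\sigma\xi+g$, where $g=g_0(\cdot\,M)$. By (4), (9) and Lemma B.7,
$$g\in K\varepsilon\mathcal Q_0,\qquad c\varepsilon\le\|g\|_{L^2}\le K\varepsilon.$$
This proves the first claim. If $\varepsilon+\sigma=0$, the second follows from (5), so assume $\varepsilon+\sigma>0$.

*The clipping level.* We have $r\in K(\varepsilon+\sigma)\mathcal Q$, and hypercontractivity gives $\mathbb E|r|\ge c(\varepsilon+\sigma)$. By Lemma B.6(i), with probability at least $1-\alpha/3$, in every round
$$c\Lambda(\varepsilon+\sigma)\le\tau\le K\Lambda(\varepsilon+\sigma), \tag{10}$$
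where $c$ and $K$ do not depend on $\Lambda$.

*Fluctuation.* If $\varepsilon\ge\sigma$, write $r/\tau=bq'$ and put $a=0$. If $\varepsilon<\sigma$, write $r/\tau=a\xi+bq'$ with $a=\sigma/\tau$. In both cases we can take $q'\in\mathcal Q$ and $b=K\varepsilon/\tau\le1$, provided $\Lambda$ is large.

In the second case, $\tau$ is a power of two in $[c\Lambda\sigma,2K\Lambda\sigma]$. Hence $a$ always belongs to a deterministic set of bounded size. By Lemma B.6(ii), with probability at least $1-\alpha/3$, in every round
$$\sup_{q\in\mathcal Q_0}|(\mathbb E_n-\mathbb E)[\psi_\tau(r)q]|\le K_\alpha(\tau\delta+\varepsilon\delta^{1/4}). \tag{11}$$

*Bias.* For $q\in\mathcal Q_0$, independence and symmetry of the noise give $\mathbb E[\psi_\tau(\sigma\xi)q]=0$. Moreover,
$$|\psi_\tau(\sigma\xi+g)-\psi_\tau(\sigma\xi)-g|\le|g|\,\mathbf 1\{\sigma|\xi|+|g|>\tau\}\le|g|(\sigma|\xi|+|g|)/\tau .$$
Hölder's inequality, hypercontractivity and (10) then yield
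$$|\mathbb E[\psi_\tau(r)q]-\mathbb E[gq]|\le K\varepsilon/\Lambda. \tag{12}$$

*Conclusion.* Let $q_0$ be $\langle X,L\rangle$ or $\langle G,A\circ B\rangle$, with $\|L\|=\|A\|=\|B\|=1$. By (4), $\mathbb E[g_0q_0]$ equals $\langle L^*-L_t,L\rangle$ or $\langle P^*-P_t,A\circ B\rangle$, respectively. By Lemma B.7, the function $q=q_0(\cdot\,M)$ lies in $K\mathcal Q_0$ and satisfies $|\mathbb E[gq]-\mathbb E[g_0q_0]|\le K_\alpha\delta\varepsilon$.

Let $T$ be the argument of $\mathrm{Fac}_{t+1}$. Combining these facts with (10)–(12) gives
$$\|L_{t+1}-L^*\|+\|T-P^*\|_{\rm op}\le(K/\Lambda+K_\alpha\Lambda\delta^{1/4})\varepsilon+K_\alpha\Lambda\sigma\delta .$$
Apply (5). Choose the absolute constant $\Lambda$ large, and then require $n/N$ to be large in terms of $\alpha$. The coefficient of $\varepsilon$ is then at most $1/4$. □

**Proof of Theorem 5.2.** Since $f_0=0$, we have $\|P^*\|\le\varepsilon_0\le K\|f^*\|_{L^2}$. Iterating Theorem B.8 gives (6).

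For (7), pass to exactly whitened coordinates. By (4) and Lemma B.1, every AIR function $f$ with coefficients $W',D'$ satisfies
$$\|f-f^*\|_{L^2}\ge\sqrt{p\gamma/2}\,\|W'\otimes D'-W\otimes D\|\ge\sqrt{\gamma/2}\,s\max\{\mathrm{dist}(W',W),\mathrm{dist}(D',D)\}. \tag{13}$$
The last step projects one factor onto the orthogonal complement of $W'$ or of $D'$. □

### B.3 Proof of Theorem 5.3

The fitted functions of Algorithm 2 are equivariant under whitening and under rescaling of $y$. We may thus assume $\Sigma=I$ and $s=1$. Write $f^*=\langle X,L^*\rangle+\langle H,A^*\circ B^*\rangle$ with $\|A^*\|=\|B^*\|=1$. Let $\mathcal L$ be the space of all functions
$$\langle X,L\rangle+\langle H,A\circ B^*+A^*\circ B\rangle .$$
Its dimension is at most $2N$.

We claim that, with probability at least $1-\alpha/2$ and for some $\nu=K_\alpha\sigma\delta$,
$$\|h\|_n\ge\tfrac78\|h\|_{L^2},\qquad\|l\|_n\le\tfrac98\|l\|_{L^2},\qquad\sigma|\langle\xi,q\rangle_n|\le\nu \tag{14}$$
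for all $h=f-f^*$ with $f$ an AIR function, all $l\in\mathcal L$ and all $q\in\mathcal Q_0$.

For the first bound, normalize $\|h\|_{L^2}=1$. Hypercontractivity gives $\mathbb E\min\{h^2,J^2\}\ge9/10$ for an absolute constant $J$. Then apply (9) and Lemma B.6(i).

For the second, let $\varphi$ be the vector formed by an orthonormal basis of $\mathcal L$. Hypercontractivity with $k=\lceil\log n\rceil$ gives
$$\mathbb E\max_i\|\varphi(X_i)\|^2\le n^{1/k}\sum_j\|\varphi_j\|_{L^{2k}}^2\le KN\log^3n.$$
The heavy-tailed rows bound now suffices, since $N\log N\log^3n/n$ is small. The third bound follows from Lemma B.5. In each case, Markov's inequality gives the stated probability.

Work on the event (14). By (9), $\sigma|\langle\xi,h\rangle_n|\le K\nu\|h\|_n$. Hence the excess loss
$$F(f)=\|y-f\|_n^2-\|y-f^*\|_n^2=\|h\|_n^2-2\sigma\langle\xi,h\rangle_n$$
satisfies
$$\tfrac12\|h\|_n^2-K\nu^2\le F(f)\le2\|h\|_n^2+K\nu^2. \tag{15}$$

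**Theorem B.9.** *There is an absolute constant $K_0$ with the following property. Let $f$ be the result of a $(C,D)$ update, and let $h=f-f^*$. If $\|h\|_{L^2}\le\gamma/64$ and $\|h\|_n>K_0\nu$, then the next $W$ update decreases $F$ by at least $c\gamma\|h\|_n^2/\omega$.*

*Proof.* Write $f=\langle X,L\rangle+\langle H,A\circ B\rangle$. By (13),
$$x:=\|A\otimes B-A^*\otimes B^*\|\le\sqrt{2/\gamma}\,\|h\|_{L^2}\le\tfrac12 .$$
Thus $\langle A,A^*\rangle\ne0$, and we may rescale the factors so that $\langle A,A^*\rangle=1$. Put $\Delta_A=A-A^*$ and $\Delta_B=B-B^*$. Then $x^2=\|\Delta_B\|^2+\|\Delta_A\|^2\|B\|^2$, which gives $\|\Delta_B\|\le x$ and $\|\Delta_A\|\le2x$.

Let $q=\langle H,\Delta_A\circ\Delta_B\rangle\in2x^2\mathcal Q_0$. Then $l=h-q$ belongs to $\mathcal L$, and $\|q\|_{L^2}\le4x^2\le\|h\|_{L^2}/8$. By (14),
$$\|l\|_n\le\big(\tfrac98\big)^2\tfrac87\|h\|_n\le\tfrac32\|h\|_n .$$

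Define $u=\langle H,\Delta_A\circ B\rangle$ and $v=\langle X,L-L^*\rangle+\langle H,A\circ\Delta_B\rangle$. They satisfy $u+v=2h-l=h+q$. By the normal equations of the $(C,D)$ update, $h-\sigma\xi$ is empirically orthogonal to $v$ and to every linear function of $X$. Therefore
$$\langle h-\sigma\xi,u\rangle_n=\langle h,2h-l\rangle_n-\sigma\langle\xi,h+q\rangle_n\ge\tfrac12\|h\|_n^2-K\nu\|h\|_n\ge\tfrac14\|h\|_n^2 .$$
Also $u=\langle H,\Delta_A\circ B^*\rangle+h-l$, and the first term belongs to $\mathcal L$. Hence $\|u\|_n\le K\|h\|_n/\sqrt\gamma$.

If $C$ is refitted, the update can move along $u'=u$. If $C$ is fixed, (3) shows that it can move along $u'=u+p^{-1/2}\langle X,\ell(\Delta_A,B)\rangle$. The added linear function does not change the inner product above, and its empirical norm is at most $Kp^{-1/2}(p+\sqrt d+1)x\le K\sqrt\omega\,x$. In both cases, $\|u'\|_n^2\le K\omega\|h\|_n^2/\gamma$. Exact minimization along $u'$ already decreases the loss by
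$$\langle h-\sigma\xi,u'\rangle_n^2/\|u'\|_n^2\ge c\gamma\|h\|_n^2/\omega.\qquad\square$$

**Proof of Theorem 5.3.** Let $A_0$ be the projection of $A^*$ onto the line through $\widehat W^{(0)}$, so that $\|A_0-A^*\|=\mu_0$. The function $\langle X,L^*\rangle+\langle H,A_0\circ B^*\rangle$ is feasible for the first update, and its error lies in $\mathcal L$. Writing $F_t=F(\widehat f^{(t)})$, we obtain $F_1\le K(\mu_0^2+\nu^2)$.

The loss never increases from one least-squares fit to the next, since the following $D$ update can absorb the normalization of $W$. By (14) and (15), every fit has $\|h\|_{L^2}\le K(\mu_0+\nu)$. The assumptions make this at most $\gamma/64$. In particular the fitted $W$ is nonzero, so it can be normalized.

If $\|\widehat f^{(t)}-f^*\|_n>K_0\nu$, Theorem B.9 and (15) give $F_{t+1}\le(1-c\gamma/\omega)F_t$. Otherwise $F_{t+1}\le F_t\le K\nu^2$. By induction,
$$F_t\le K(1-c\gamma/\omega)^{t-1}\mu_0^2+K\nu^2.$$
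Using (14) and (15), taking square roots and decreasing $c$ gives the prediction bound. Applying (13) to $\widehat f^{(t)}$ and $\widehat f^{(t+1)}$ gives the estimation bounds.

The event (14) does not depend on the start. The last assertion therefore follows from Theorem 5.2, applied with failure probability $\alpha/2$. □

### B.4 Proof of Theorem 5.4

Let $m=\max\{pd,d^2\}$, so that $m\ge N/2$ and $m\ge4$. Suppose $m=pd$; in the other case, exchange the roles of the factors.

Fix a unit-norm $A$ with exactly two nonzero singular values, both equal, and fix any unit-norm $B_0$. By a volume argument, the unit ball of $B_0^\perp$ contains at least $2^{m-1}$ points $U_j$ at mutual distances at least $1/2$. For $\kappa=c_0\sigma\delta/s_0\le1$, consider
$$f_j=s_0\langle H,A\circ(B_0+\kappa U_j)\rangle .$$
By (3), these are AIR functions. They have $\gamma\ge1-2^{-1/2}>1/4$ and $s_0\le s\le2s_0$.

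For $j\ne k$, (2) and (4) give
$$\frac{s_0\kappa}{2\sqrt2}\le\|f_j-f_k\|_{L^2}\le4s_0\kappa .$$
The sine of the angle between $B_0+\kappa U_j$ and $B_0+\kappa U_k$ is at least $\kappa/4$. Indeed, their wedge product has norm at least $\kappa\|U_j-U_k\|$, and the product of their norms is at most $2$.

The Kullback–Leibler divergence between the laws of two samples of size $n$ is
$$\frac{n\|f_j-f_k\|_{L^2}^2}{2\sigma^2}\le8c_0^2N\le16c_0^2m .$$
By Fano's inequality, every test of the index $j$ has worst-case error probability at least
$$1-\frac{16c_0^2m+\log2}{(m-1)\log2}\ge\frac12,$$
for a small absolute constant $c_0$. Both the $L^2$ distance and the sine distance between lines are metrics. An estimator within half the separation in either metric therefore identifies $j$, which proves both bounds. □
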